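# Spurious Local Maxima of Binary Restricted Boltzmann Machines on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a binary restricted Boltzmann machine architecture *trap-free* if, for every data law, every finite local maximum of the exact unregularized log likelihood is global. Architectures of hidden degree at most two are known to be trap-free. We prove that the hidden degrees of trap-free architectures are bounded by an absolute constant. One hidden unit with enough neighbors forces a spurious local maximum for some strictly positive data law, whatever the number and wiring of the other hidden units. Hence, on sufficiently many visible units, no architecture is both trap-free and a universal approximator. The main step constructs a nondegenerate local maximum of the parity coefficient of a single hidden unit. For hidden degree at most three we characterize the trap-free architectures by the absence of a certain forest, and we prove that recognizing them is coNP-complete. The local maxima need not be strict, and the data depend on the architecture. The data form a finite sample at degree three, but may have irrational frequencies in the general theorem. The constant is not computed, and the degrees from four up to it remain unclassified.

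## 1 Model and scope

An architecture consists of visible units $V=\{1,\dots,n\}$ and finitely many hidden units $j$ with neighborhoods $N_j\subseteq V$. Neighborhoods may repeat. The degree of $j$ is $|N_j|$. We code both layers by $\pm1$, which differs from the $0/1$ coding by an invertible linear change of parameters. With $L(z)=\log\cosh z$, the visible law is

$$p_\theta(x)\propto\exp\Big(b\cdot x+\sum_j L(c_j+w_j\cdot x)\Big),\qquad x\in\{\pm1\}^n, \tag{1}$$

where $w_j$ vanishes outside $N_j$. The remaining entries of $\theta=(b,c,w)$ are unconstrained real numbers. A *data law* is any probability vector $\hat p$ on the cube, and

$$\ell(\theta)=\sum_x\hat p(x)\log p_\theta(x).$$

A *trap* is a finite, possibly nonstrict, local maximum of $\ell$ whose value is exceeded at another finite parameter. An architecture is *trap-free* if it has no trap for any data law.

Problem 5.2 of the AIM list on Boltzmann machines [2] concerns the effect of architecture and sample size on local optima. Ferudun [6] proved that hidden degree at most two implies trap-freeness. The same paper exhibits a nonstrict saddle for one three-input unit and a trap for one four-input unit, and it leaves general architectures open. Those examples do not decide whether further hidden units can remove the traps of a given one.

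We answer this question at both ends of the range of degrees.

- At degree three, traps occur exactly when the architecture contains a forest of a specified kind (Theorem 3.1). They can always be removed by adding units, but deciding whether any are present is NP-complete (Theorem 4.1).
- At large degree, no addition of units removes them. There is an absolute constant $D$ such that every architecture with a hidden unit of degree at least $D$ has a trap for some data law (Theorem 6.3).

The expansion of a hidden unit into interactions goes back to Younes [13] and to Montúfar and Rauh [10]. Likelihood optima on three visible units were studied by Seigal and Montúfar [12] and by Allman et al. [1]; see also [9]. These works allow zero entries in the factors, so their optima need not occur at finite parameters. For feedforward networks, spurious minima that persist at large width appear in [3, 4, 14].

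We borrow three ideas. The absorption of unary terms, the cubic escape curve, and the comparison of a parity coefficient with lower interactions come from [6]. Repeating a unit at a point with a definite residual Hessian is the mechanism of Fukumizu and Amari [7]. The connection between open parametrizations and global optimality is developed in [11]. The new difficulty on an arbitrary graph is that other units may fit every lower interaction. The residual is then a pure parity, and we cannot design it to make a Hessian definite. Section 5 overcomes this.

## 2 The interaction map and its singularities

Let $\mathbb E$ denote the uniform average over the cube. Put $\chi_S(x)=\prod_{i\in S}x_i$ and $F_S(\theta)=\mathbb E[\chi_S\log p_\theta]$ for $S\ne\emptyset$. For $|S|\ge2$, the coefficient $F_S$ is a sum over the units with $N_j\supseteq S$. By repeated integration, the term of one unit is

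$$\mathbb E[\chi_S L(c+w\cdot x)]=\Big(\prod_{i\in S}w_i\Big)\,\mathbb E\,L^{(|S|)}\Big(c+\sum_{i\in S}w_iU_i+\sum_{i\notin S}w_ix_i\Big), \tag{2}$$

where the average on the right also includes independent $U_i$ uniform on $[-1,1]$.

As in [6], we may use the $F_{\{i\}}$ as coordinates in place of $b$. Whenever we move hidden parameters, we hold these coordinates fixed.

Fix $\theta_0$ and set $g_S=\sum_x(\hat p(x)-p_{\theta_0}(x))\chi_S(x)$ and $\Delta F_S=F_S(\theta)-F_S(\theta_0)$. Then

$$\ell(\theta)-\ell(\theta_0)=\sum_{S\neq\emptyset}g_S\,\Delta F_S-\mathrm{KL}(p_{\theta_0}\|p_\theta). \tag{3}$$

The saturated exponential family has positive definite Fisher information. Therefore, for $\|\Delta F\|\le1$, the divergence lies between two positive multiples of $\|\Delta F\|^2$. These multiples depend only on $p_{\theta_0}$.

For one unit on $\{1,2,3\}$, write $\Phi=(J_{12},J_{13},J_{23},J_{123})$ for its four terms (2). The *support* of a unit is the set of inputs with nonzero weight.

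**Lemma 2.1.**

(a) *If $w_3=0$, then only $J_{12}$ can be nonzero, and $\partial J_{12}/\partial w_2\neq0$ whenever $w_1\ne0$.*

(b) *If $w_1w_2w_3\ne0$, then $d\Phi$ is invertible.*

(c) *A unit with support $\{1,2\}$ lies on a level surface $\{w_3=0,\ J_{12}=a\}$ with $a\ne0$. On this surface $\partial\Phi/\partial w_3=(0,d)$ with $d\in\mathbb R^3$. The points at which $d$ avoids any prescribed finite family of proper subspaces are dense in the surface.*

*Proof.* Put $z=c+w\cdot x$ and $t=\tanh z$. Part (a) follows from (2), the identity $\partial J_{12}/\partial w_2=\mathbb E[x_1t]$, and strict monotonicity of $\tanh$.

For (b), a kernel vector is an affine function $P$ on the cube such that $Q=tP$ is also affine. Equivalently, $e^{2z}(P-Q)=P+Q$. Put $y_i=e^{2w_ix_i}$. The eight squarefree monomials in the $y_i$ are linearly independent. Affine functions are spanned by $1,y_1,y_2,y_3$, and also by $1,y_1^{-1},y_2^{-1},y_3^{-1}$. Thus the left side involves only monomials of degree at least two, and the right side only those of degree at most one. Both sides vanish, so $P=0$.

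For (c), formula (2) and $L''>0$ give $a\ne0$. Differentiation gives

$$d=(\mathbb E[x_1t],\ \mathbb E[x_2t],\ \mathbb E[x_1x_2t]).$$

By changing the signs of inputs, assume $w_1,w_2,a>0$. As $w_2$ increases from $0$ to $\infty$, the value $J_{12}$ increases from $0$ to $w_1$ with positive derivative. This sheet of the surface is therefore the graph of an analytic function $w_2(c,w_1)$ on the half-plane $w_1>a$.

Suppose $\gamma\cdot d$ vanishes on an open piece of the sheet, and hence on all of it. Take $c=0$ and $w_1\downarrow a$. Then $w_2\to\infty$ and $d\to(0,1,0)$. Exchanging the two weights gives the limit $(1,0,0)$. Thus $\gamma_1=\gamma_2=0$.

The third entry of $d$ is $\partial_cJ_{12}$. If it vanished on the sheet, then $w_2(c,w_1)$ would not depend on $c$. This is impossible, since $J_{12}\to0$ as $c\to\infty$ with the weights fixed. Hence $\gamma=0$, and each proper subspace has a closed, nowhere dense preimage. $\square$

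Write $\mathbf 1_S$ for the coordinate vector of $F_S$. A set of hidden units *drives* a pair $e\subseteq V$ at $\theta$ if some smooth curve through $\theta$, moving only these units, satisfies $F(\theta(t))=F(\theta)+t\mathbf 1_e$.

**Lemma 2.2.** *Suppose that a triple $\tau$ is the neighborhood of at least two units, each with support of size two. After an arbitrarily small move along their level surfaces, one of the following holds.*

(i) *These units drive all three pairs in $\tau$.*

(ii) *There are exactly two units, and they have the same support $e$. The image of their differential is spanned by $\mathbf 1_e$, a vector with nonzero $\tau$-coordinate, and a vector*

$$\alpha\mathbf 1_{e'}+\beta\mathbf 1_{e''},\qquad\alpha\beta\ne0, \tag{4}$$

*where $e',e''$ are the other pairs in $\tau$.*

*For two units with the same support, (ii) can always be arranged, with $\alpha/\beta$ different from any prescribed value.*

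*Proof.* The differential of each unit is spanned by the coordinate vector of its support and by its vector $d$. We choose the vectors $d$ successively by Lemma 2.1(c).

If two supports differ, make the two corresponding vectors $d$ independent modulo both support coordinates. If three supports agree, make three vectors $d$ independent. In either case the joint map to $\mathbb R^4$ is a submersion, which gives (i).

In the remaining case, choose $d$ with $d_\tau\ne0$. The map $d'\mapsto d'-(d'_\tau/d_\tau)d$ projects $\mathbb R^3$ onto the span of $\mathbf 1_{e'},\mathbf 1_{e''}$. Choose $d'$ outside the preimages of the two axes and of the forbidden line. $\square$

In case (ii) we call $\tau$ a *link* between $e'$ and $e''$, and we call (4) its *link vector*.

## 3 All trap-free architectures of degree three

In this section and the next, every hidden degree is at most three. A triple is *single* or *double* if it is the neighborhood of exactly one or exactly two units. A pair is *blocked* if it is itself a neighborhood, or if it lies in a triple that is the neighborhood of at least three units.

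A *trap forest* consists of a single triple $\tau_0$ and a set $R$ of pairs with the following properties.

- **(T1)** No pair in $R$ is blocked.
- **(T2)** The triple $\tau_0$ contains at least two pairs of $R$. Every other single triple contains at most two.
- **(T3)** Every double triple contains either zero or two pairs of $R$. The graph on $R$ that joins pairs lying in a common double triple has no cycle.

In Dunwoody's terminology [5], condition (T3) describes disjoint tree-shaped tracks in the complex of double triples.

**Theorem 3.1.** *An architecture of hidden degree at most three is trap-free if and only if it has no trap forest. If it has a trap forest, then it has a trap for a finite sample with full support.*

*Proof.* **From a forest to a trap.** Label $\tau_0=\{1,2,3\}$ so that $e_1=\{1,2\}$ and $e_2=\{1,3\}$ belong to $R$. Give its unit parameters with $cw_1\ne0$ and $w_2=w_3=0$.

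Every other neighborhood containing a pair of $R$ is a single or double triple. Let $\mathcal T$ be the set of these triples. Each $\tau\in\mathcal T$ contains a pair $e_\tau\notin R$, and we give its units support $e_\tau$. Choose their parameters so that $d_\tau\ne0$ when $\tau$ is single, and so that $\tau$ is a link when it is double. Set $b$ and all remaining hidden parameters to zero, and call the point $\theta_0$. The requirements are open conditions on the parameters that were not set to zero. We may therefore take the exponentials of all parameters rational, so that $p_{\theta_0}$ is rational.

Let $u$ list $w_2,w_3$ and, for each unit on a triple $\tau\in\mathcal T$, its weight outside $e_\tau$. By (2),

$$(F_S)_{S\in R\cup\mathcal T}=M(\theta)u,\qquad F_{\tau_0}=h(\theta)w_2w_3,$$

with $M$ and $h$ continuous. Here $M(\theta_0)$ is the derivative in $u$, and $h(\theta_0)=\mathbb E[x_1L''(c+w_1x_1)]\ne0$.

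We claim that $M(\theta_0)u=0$ and $w_2w_3=0$ imply $u=0$. The rows indexed by single triples force their entries of $u$ to vanish. The row of a double triple forces its contribution to be a multiple of its link vector. That multiple is zero only if both of its entries of $u$ are zero.

A nontrivial combination of link vectors in a forest has at least two nonzero coordinates, at the leaves of the subforest used. The unit on $\tau_0$ contributes a nonzero constant times $w_2$ at $e_1$, a nonzero constant times $w_3$ at $e_2$, and nothing else. When $w_2w_3=0$, it cannot cancel such a combination. This proves the claim.

The kernel of $M(\theta_0)$ consequently has dimension at most one. We can choose $\sigma\in\{\pm1\}$ so that $\sigma h(\theta_0)w_2w_3<0$ on all nonzero kernel vectors. Take

$$\hat p=p_{\theta_0}+\varepsilon\sigma2^{-n}\chi_{\tau_0}$$

with $\varepsilon>0$ small and rational. For some $\kappa>0$ independent of $\varepsilon$, identity (3) gives, near $\theta_0$,

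$$\ell(\theta)-\ell(\theta_0)\le\varepsilon\sigma h(\theta)w_2w_3-\kappa\|M(\theta)u\|^2. \tag{5}$$

Freeze the coefficients at $\theta_0$. The unit vectors $u$ for which the first term is nonnegative form a compact set disjoint from the kernel. For small $\varepsilon$, the quadratic form in (5) is therefore negative definite. It remains so for nearby coefficients, and $\theta_0$ is a local maximum.

Now replace the weights of the unit on $\tau_0$ by $(t,t,t)$. This gives $\Delta F_{\tau_0}=L'''(c)t^3+O(t^4)$ and $\|\Delta F\|=O(t^2)$. Since $L'''(c)\ne0$, the difference (3) is positive for small $t$ of one sign. Thus $\theta_0$ is a trap.

**From a trap to a forest.** Let $\theta_0$ be a trap. Its singleton scores $g_{\{i\}}$ vanish. Since it is not global, (3) shows that $g_{S_0}\neq0$ for some set $S_0$ of size at least two contained in a neighborhood.

Choose an open neighborhood of $\theta_0$ on which $\ell\le\ell(\theta_0)$. Let $Z$ consist of its points with visible law $p_{\theta_0}$. All points of $Z$ are local maxima with the same scores $g$. Pass to a point of $Z$ with the largest number of nonzero weights. Small moves within $Z$ preserve this maximality.

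Every unit of positive degree now has nonempty support, because a lone weight affects only unary terms. Call a three-input unit with support $\{i\}$ a *star*. Its *arms* are the two pairs of its neighborhood that contain $i$. By Lemma 2.1:

- a two-input unit drives its neighborhood;
- a star drives each of its arms;
- a unit with support of size two drives that support;
- a unit with support of size three drives all three of its pairs.

Maximality gives the following rule.

$$\text{An arm of a star is not driven by any set of other units.} \tag{6}$$

Otherwise we could run the two driving curves in opposite directions, stay in $Z$, and give the star another nonzero weight.

At each point of $Z$, the score $g$ annihilates the differential of every unit. It therefore vanishes on the neighborhood of a two-input unit. By Lemma 2.1(b), it vanishes on all four coordinates of a unit with support of size three. The same holds for a three-input unit with support of size two: move it along its level surface and use Lemma 2.1(c).

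Hence every unit whose neighborhood contains $S_0$ is a star. Choose one, with neighborhood $\tau_0$ and arms $e_1,e_2$. Two stars on one triple share an arm, so (6) shows that $\tau_0$ is single.

Consider a triple carrying at least two units. If one of them has support of size three, all its pairs are driven. If one is a star, then by (6) the others are supported on the pair that is not an arm. Again all pairs are driven. Otherwise apply Lemma 2.2. After these small moves, every such triple either has all its pairs driven by its own units or is a link.

The links define a graph on the set of all pairs. Let $R$ be the union of the components of $e_1$ and $e_2$.

First, no $e\in R$ is driven by the units on a neighborhood $\tau\ne\tau_0$. Suppose otherwise, and take a path of links, possibly empty, from an arm $e_i$ to $e$. Let all parameters of these links vary. If $\tau$ is not among them, also move along its driving curve for $e$. Only the pairs on the path, the support pairs of its links, and the triples of its links can change.

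The differential maps onto this coordinate space. Indeed, its image contains $\mathbf 1_e$ and the support coordinates. The link vectors then supply the other pairs on the path one at a time, and Lemma 2.2(ii) supplies the triples. By the submersion theorem these units drive $e_i$, contrary to (6).

Second, the link graph on $R$ has no cycle. The determinant of the link vectors around a cycle has the form $\prod\alpha\pm\prod\beta$. By Lemma 2.2, a small move of one link within $Z$ makes it nonzero. These vectors then span the coordinates of all pairs on the cycle. Add a path from an arm to the cycle. The same submersion argument again contradicts (6).

Every blocked pair is driven, which gives (T1). Every unit on a single triple drives at least one of its pairs, which gives (T2). A double triple containing a pair of $R$ must be a link. Its support pair is driven and so lies outside $R$, while both other pairs lie in $R$. This gives (T3). $\square$

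**Corollary 3.2.** *Assume that all hidden degrees are at most three. If every single triple contains at least two blocked pairs, the architecture is trap-free. This applies in particular when no triple is single. If there is at least one hidden unit and the neighborhoods are distinct triples, the architecture is not trap-free.*

*Proof.* In the first case, (T1) and (T2) are incompatible. In the last case, take any neighborhood as $\tau_0$ and two of its pairs as $R$. $\square$

Thus the smallest hidden degree at which a finite trap occurs is three.

## 4 The complexity of recognition

**Theorem 4.1.** *Deciding whether an architecture of hidden degree at most three is trap-free is coNP-complete.*

*Proof.* A trap forest can be checked in polynomial time. By Theorem 3.1, it remains to reduce 3-SAT [8] to the existence of a trap forest.

A *wire* between disjoint pairs $ab$ and $cd$ uses two new visible units $u,v$. It consists of the double triples

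$$abu,\quad buv,\quad uvc,\quad vcd,$$

and two-input units on $au,bv,uc,vd$. By (T1) and (T3), the pairs $ab,bu,uv,vc,cd$ are either all outside $R$ or form a path in $R$. Every pair of the wire other than its two ends contains a new visible unit. Thus wires share no other pairs with the rest of the construction.

Given a formula, place the following pieces on disjoint sets of visible units.

1. A single triple $123$, together with a two-input unit on $23$. Call $12$ the root.
2. For each clause, double triples $abc$ and $bcd$. Call $ab$ the input, and label $ac,bd,cd$ by the three literals.
3. For every two complementary literal occurrences, one double triple, called a conflict triple.

Wire the root to every input. For each conflict triple, wire two of its pairs to the two corresponding literal pairs, one to each. The architecture has polynomial size, and $123$ is its only single triple.

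Suppose the formula is satisfiable, and select a true literal in each clause. Put into $R$ the pairs $12$ and $13$, all inputs, and the selected literal pairs. In a clause whose selected pair is $bd$ or $cd$, also include $bc$. Include every wire attached to one of these pairs. At most one wire into each conflict triple is included. When one is, also include the unwired pair of that triple. Every double triple now contains zero or two pairs of $R$. The resulting graph is a tree together with the isolated vertex $13$, so we have a trap forest.

Conversely, a trap forest must contain $12$, since $23$ is blocked. It therefore contains every input. By (T3), in each clause a path within the two clause triples joins the input to a literal pair in $R$. Select this literal. If two selected literals were complementary, their wires and conflict triple would close a cycle through the root. Hence all selected literals can be made true simultaneously. $\square$

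## 5 A local maximum of the parity coefficient

For $c\in\mathbb R$ and $w\in\mathbb R^k$, put

$$J_k(c,w)=\mathbb E[x_1\cdots x_k\,L(c+w\cdot x)].$$

A *negative peak* of a smooth function is a critical point with negative definite Hessian and negative value.

**Theorem 5.1.** *For some even $k$ and some $w^*\in\mathbb R^k$, the function $J_k$ has a negative peak at $(0,w^*)$.*

We use two elementary facts. First, suppose functions converge in $C^2$ near a negative peak of their limit. Then they eventually have negative peaks converging to it.

Second, suppose a function is invariant under permutations of a block of coordinates. Consider a negative peak of its restriction to the subspace on which these coordinates are equal. By symmetry the full gradient vanishes there, and the Hessian splits into its part on this subspace and a scalar on the sum-zero vectors of the block. The scalar is obtained by applying

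$$\partial_a^2-\partial_a\partial_b \tag{7}$$

for distinct $a,b$ in the block. If it is negative, the point is a negative peak of the full function.

The proof passes through the functions

$$G_r(\varphi,T)=\sum_{m\ge1\text{ odd}}\frac{\prod_{i=1}^r\cos(m\varphi_i)}{m\sinh(mT)},\qquad\varphi\in\mathbb R^r,\ T>0.$$

We first find a negative peak of $G_{12}$ plus a correction term. We then remove the correction by enlarging $r$. Finally we obtain $G_r$ as a limit of rescaled restrictions of $J_k$.

**Lemma 5.2.** *For some affine function $A$, the function $G_{12}(\varphi,T)+A(\varphi)/T$ has a negative peak.*

*Proof.* Put $\lambda=\pi/(2T)$ and $\psi(z)=\log(1+e^{-2|z|})$. Let $\operatorname{tri}$ be the $2\pi$-periodic function equal to $\pi/2-|z|$ on $[-\pi,\pi]$. We claim that

$$G_1(z,T)=\frac\lambda2\operatorname{tri}(z)-\frac12\sum_{j\in\mathbb Z}(-1)^j\psi(\lambda(z-j\pi)). \tag{8}$$

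The Fourier transform of $\operatorname{sech}^2$ is $\pi\omega/\sinh(\pi\omega/2)$. Poisson summation therefore gives

$$\partial_z^2G_1=-\frac{\lambda^2}2\sum_j(-1)^j\operatorname{sech}^2(\lambda(z-j\pi)).$$

The right side of (8) has the same distributional second derivative, since $\psi''=\operatorname{sech}^2-2\delta_0$. Both sides change sign under $z\mapsto z+\pi$, so their affine difference is zero.

Now $G_r(\varphi,T)=\mathbb E\,G_1(\varphi\cdot x,T)$. Use the coordinates $\omega=(\lambda\varphi,\lambda)$, and put $v_{x,j}=(x,-j\pi)$. The first term of (8) is piecewise linear and homogeneous in $\omega$. Hence

$$\nabla_\omega^2G_r=-\frac12\,\mathbb E\sum_j(-1)^j\operatorname{sech}^2(\omega\cdot v_{x,j})\,v_{x,j}v_{x,j}^\top, \tag{9}$$

$$G_r-\omega\cdot\nabla_\omega G_r=-\frac12\,\mathbb E\sum_j(-1)^j\eta(\omega\cdot v_{x,j}),\qquad\eta(z)=\psi(z)+\frac{2|z|}{1+e^{2|z|}}. \tag{10}$$

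These formulas hold off the hyperplanes $\omega\cdot v_{x,j}=0$, and then everywhere by continuity. Take $r=12$. By the symmetry $(x,j)\mapsto(-x,-j)$, we may condition on $x_{12}=1$.

Let $a_1,\dots,a_{11}$ consist of five copies of $6$, three copies of $10$ and three copies of $15$. Set

$$h(x)=\sum_{i=1}^{11}a_i\,\frac{1+x_i}2\in\{0,\dots,105\}.$$

Choose $\varphi$ so that, when $x_{12}=1$,

$$\frac{\varphi\cdot x}\pi=1+\frac{77}{76}\,(h(x)-29).$$

This number is within $1/76$ of an integer only if $h\in\{28,29,30,104,105\}$. Neither $29$ nor $104$ is a subset sum of the $a_i$. For $h=28,30,105$, the nearest integers are $j=0,2,78$, all of which are even. Let $\mathcal N$ be the set of these $(x,j)$. Every other $(x,j)$ has $|\varphi\cdot x-j\pi|\ge2\pi/76$.

The vectors $v_{x,j}$ indexed by $\mathcal N$ span $\mathbb R^{13}$. To see this, let $P$ be an affine function of the indicators $(1+x_i)/2$, $i\le11$, with $P=\mu j$ on $\mathcal N$. Then $Q=P-\mu(h-28)$ vanishes whenever $h\in\{28,30\}$. This includes all selections in which the numbers of $6$'s, $10$'s and $15$'s are

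$$(5,0,0),\qquad(0,3,0),\qquad(0,0,2),\qquad(3,1,0).$$

Each group is partly selected in one of these patterns. Exchanging two of its members shows that $Q$ has a common coefficient on that group. Call these coefficients $q_1,q_2,q_3$, and call the constant term $q_0$. Then

$$5q_1=3q_2=2q_3=3q_1+q_2=-q_0,$$

which forces $Q=0$. Evaluating $P$ at $h=105$ gives $77\mu=78\mu$. Thus $\mu=0$ and $P=0$.

Let $\lambda\to\infty$ with $\varphi$ fixed. The terms indexed by $\mathcal N$ contribute at most $-c\,e^{-2\pi\lambda/76}I$ to (9), for some $c>0$. The other terms have total norm $O(e^{-4\pi\lambda/76})$. So (9) is negative definite for large $\lambda$. In (10) only the term with $h=105$ and $j=78$ survives, and the limit is $-2^{-12}\log2<0$.

Fix a large $\lambda$, and subtract from $G_{12}$ the linear function of $\omega$ with the same gradient at this point. The result has a negative peak there. Every linear function of $\omega$ is an affine function of $\varphi$ divided by $T$. $\square$

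**Lemma 5.3.** *For some $r\ge12$, the function $G_r$ has a negative peak.*

*Proof.* Suppose $G_r+A/T$ has a negative peak at $(\varphi^*,T^*)$, where $r\ge12$ and $A$ is a nonzero affine function. We split $A=A_1+A_2$ as follows.

- If $A$ is nonconstant, relabel so that $\varphi_1$ has coefficient $a\ne0$. Put $A_1=a(\varphi_1-\pi/2)$ and $\gamma=1$.
- If $A=a$ is constant, put $A_1=a$ and $\gamma=2$.

We shall find a negative peak of some $G_{r'}+A'/T$, where $A'$ depends on the same variables as $A_2$ and is zero when $A_2$ is zero. Starting from Lemma 5.2, at most thirteen such steps prove the lemma.

Let $q\to\infty$ through integers congruent to $1$ modulo $4$. Since $\cos^2(\pi/q)\to1$, we can choose even integers $M$ with

$$q^\gamma\cos^M(\pi/q)\to|a|.$$

Then $M\sim(2\gamma/\pi^2)q^2\log q$. For integers $\kappa_i$ specified below, set

$$\varphi_i'=\frac{\varphi_i+2\pi\kappa_i}q,\qquad\delta=\frac{\pi+y/\sqrt M}q,$$

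$$H_q(\varphi,y,T)=q\,G_{r+M}(\varphi',\delta,\dots,\delta,\ T/q).$$

With $\nu=m/q$, the $m$th term of $H_q$ is

$$\frac{\cos^M(m\delta)\prod_{i\le r}\cos(m\varphi_i')}{\nu\sinh(\nu T)}. \tag{11}$$

We compute the $C^2$ limit on a fixed compact neighborhood of $(\varphi^*,0,T^*)$.

*The term $m=1$.* Take $\kappa_1=(q-1)/4$ if $\gamma=1$, and $\kappa_1=0$ if $\gamma=2$. In the first case $q\cos\varphi_1'\to-(\varphi_1-\pi/2)$, and in the second $\cos\varphi_1'\to1$. Taking $\kappa_2=0$ or $(q-1)/2$ makes $\cos\varphi_2'$ tend to either sign. Set the other $\kappa_i$ to zero.

Since $\sqrt M/q^2\to0$, the ratio $\cos^M\delta/\cos^M(\pi/q)$ tends to $1$ in $C^2$. With the appropriate choice of $\kappa_2$, the term $m=1$ therefore tends to $A_1/T$ in $C^2$.

*Multiples of $q$.* For a fixed odd integer $\nu$, the term $m=\nu q$ tends in $C^2$ to

$$e^{-\nu^2y^2/2}\,\frac{\prod_i\cos(\nu\varphi_i)}{\nu\sinh(\nu T)}.$$

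*The remaining terms.* For $j\le2$ we have $|(d/du)^j\cos^Mu|\le CM^{j/2}|\cos u|^{M/2}$. Also $|\cos u|\le e^{-u^2/2}$ for $|u|\le\pi/2$. Put $\Delta_m=(q/\pi)\operatorname{dist}(m\delta,\pi\mathbb Z)$. For large $q$, the term (11) and its derivatives of order at most two are bounded by

$$C(1+\nu^{-2})\,e^{-c\nu}\,q^{-\Delta_m^2/3}, \tag{12}$$

with positive constants independent of $m$ and $q$.

Fix $\Lambda\geq1$. Uniformly for $m\le\Lambda q$, we have $\Delta_m=\operatorname{dist}(m,q\mathbb Z)+o(1)$, because $q/\sqrt M\to0$. The sum of (12) over $3\le m\le q/2$ is therefore at most $q^{2-3+o(1)}$. Its sum over the nonmultiples of $q$ in $(q/2,\Lambda q]$ is at most $q^{-1/3+o(1)}$.

Finally, the points $qm\delta/\pi$ have spacing $1+o(1)$. Hence the sum of $q^{-\Delta_m^2/3}$ over any $q$ consecutive indices is bounded. The terms with $m>\Lambda q$ thus contribute $O(e^{-c\Lambda})$.

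Letting $q\to\infty$ and then $\Lambda\to\infty$, we obtain the $C^2$ limit

$$H_q+\frac{A_2}T\longrightarrow\sum_{\nu\ge1\text{ odd}}e^{-\nu^2y^2/2}\,\frac{\prod_i\cos(\nu\varphi_i)}{\nu\sinh(\nu T)}+\frac AT. \tag{13}$$

The limit is even in $y$ and equals $G_r+A/T$ at $y=0$. Its second $y$ derivative at $(\varphi^*,0,T^*)$ is $\partial_{\varphi_1}^2G_r(\varphi^*,T^*)$. This is negative, being a diagonal entry of the given Hessian. So the limit has a negative peak, and the left side of (13) has negative peaks converging to it.

It remains to let the $M$ new coordinates vary separately. Applied to their factors, the operator (7) replaces $\cos^M(m\delta)$ by $-m^2\cos^{M-2}(m\delta)$. The corresponding eigenvalue for $G_{r+M}$, divided by $q$, is

$$-\sum_{m\ge1\text{ odd}}\nu^2\,\frac{\cos^{M-2}(m\delta)\prod_i\cos(m\varphi_i')}{\nu\sinh(\nu T)}.$$

The term $m=1$ is now $O(q^{-2})$, and (12) still bounds the others. At the peaks just found, this expression converges to $\partial_{\varphi_1}^2G_r(\varphi^*,T^*)<0$.

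For large $q$, therefore, $G_{r+M}+A'/T'$ has a negative peak, where $T'=T/q$ and $A'(\varphi')=q^{-2}A_2(q\varphi'-2\pi\kappa)$. $\square$

*Proof of Theorem 5.1.* Fourier inversion for $\operatorname{sech}^2$, followed by two integrations, gives

$$L(z)=\int_0^\infty\frac{1-\cos(zt)}{t\sinh(\pi t/2)}\,dt.$$

Hence, for $k\equiv2\pmod4$,

$$J_k(c,w)=\int_0^\infty\frac{\cos(ct)\prod_{i=1}^k\sin(w_it)}{t\sinh(\pi t/2)}\,dt. \tag{14}$$

Take $r$ and a negative peak $(\varphi^*,T^*)$ from Lemma 5.3. Let $K\to\infty$ with $k=r+K\equiv2\pmod4$. Set $c=0$ and

$$w_i=\frac{\pi}{2T}\Big(\frac\pi2+\varphi_i\Big)\quad(i\le r),\qquad w_i=\frac{\pi^2}{4T}\quad(i>r).$$

Then $(\varphi,T)$ are local coordinates on the subspace where $c=0$ and the last $K$ weights agree. The substitution $t=2Tu/\pi$ turns (14) into

$$\int_0^\infty\sin^K(\pi u/2)\,\Psi(u)\,du,\qquad\Psi(u)=\frac{\prod_{i\le r}\sin((\pi/2+\varphi_i)u)}{u\sinh(Tu)}.$$

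The function $\Psi$ and its first two parameter derivatives are continuous and exponentially decaying in $u$, locally uniformly in the parameters. They are bounded near $u=0$ because $r\ge2$.

Put $I_K=\int_0^2|\sin(\pi u/2)|^K\,du$. Around each odd integer, $|\sin(\pi u/2)|^K/I_K$ is an approximate identity. For odd $m$,

$$\sin((\pi/2+\varphi_i)m)=\sin(m\pi/2)\cos(m\varphi_i).$$

Since $K+r$ is even, the signs cancel, and the restriction of $J_k/I_K$ converges to $G_r$ in $C^2$. It therefore has negative peaks converging to $(\varphi^*,T^*)$.

The function (14) is even in $c$, so its first and mixed derivatives in $c$ vanish at these points. Both $\partial_c^2J_k$ and the eigenvalue (7) of the last block have the form

$$-\Big(\frac{2T}\pi\Big)^2\int_0^\infty u^2\sin^{K'}(\pi u/2)\,\Psi(u)\,du,$$

with $K'=K$ and $K'=K-2$ respectively. After division by $I_{K'}$, each converges to $(2T^*/\pi)^2\,\partial_{\varphi_1}^2G_r(\varphi^*,T^*)<0$. For large $K$ the point is thus a negative peak of $J_k$ in all $k+1$ variables. $\square$

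## 6 A trap in every architecture of large degree

Hidden degrees are now unrestricted. Fix $k$ and $w^*$ from Theorem 5.1, and put $J^*=J_k(0,w^*)<0$. We give two constructions. The first applies when many units share $k$ inputs, and the second when only a few units share many inputs.

**Proposition 6.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose a $k$-set $B\subseteq V$ lies in the neighborhoods of exactly $r$ hidden units. Then, for some strictly positive data law, there is a finite local maximum $\theta_0$ with*

$$\ell(0)-\ell(\theta_0)\ge c_0r-C_0.$$

*Proof.* List the $2^{k-1}$ sign vectors $\sigma\in\{\pm1\}^B$ with product $1$. Assign them cyclically to the $r$ units. Give a unit with sign vector $\sigma$ the weights $\sigma_iw_i^*$ on $B$. Set every other parameter to zero, and call the point $\theta_0$.

An even number of sign changes leaves $J_k$ unchanged. Averaging first over the inputs in $B$, we obtain, for all $\theta$ near $\theta_0$,

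$$F_B(\theta)=\sum_{j:\,N_j\supseteq B}\mathbb E\,J_k\Big(c_j+\sum_{i\notin B}w_{ji}x_i,\ (w_{ji})_{i\in B}\Big)\le rJ^*=F_B(\theta_0).$$

No other unit contributes to $F_B$. By (3), the point $\theta_0$ is a local maximum for every data law of the form

$$\hat p=p_{\theta_0}+\varepsilon2^{-n}\chi_B,\qquad\varepsilon>0. \tag{15}$$

Summing over one complete list of sign vectors cancels all Walsh coefficients except those of $\emptyset$ and $B$. Since $0\le L(z)\le|z|$, it follows that

$$p_{\theta_0}\propto e^{-t\chi_B+\rho},\qquad t=2^{k-1}\lfloor r/2^{k-1}\rfloor\,|J^*|,\qquad0\le\rho\le C_1:=2^{k-1}\|w^*\|_1.$$

The uniform average of this exponential lies between $e^t/2$ and $e^{t+C_1}$. Consequently

$$e^{-C_1}\le2^np_{\theta_0}\le2e^{C_1}\quad\text{if }\chi_B=-1,\qquad\quad2^np_{\theta_0}\le2e^{C_1-2t}\quad\text{if }\chi_B=1.$$

Take $\varepsilon=e^{-C_1}/2$. The law (15) is then strictly positive and gives mass at least $\varepsilon/2$ to $\{\chi_B=1\}$. Since $\ell(0)=-n\log2$,

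$$\ell(0)-\ell(\theta_0)\ge\varepsilon t-C_1-\log2.$$

Now use $t\ge(r-2^{k-1})|J^*|$. $\square$

**Proposition 6.2.** *Let $s\ge2$ be even. Suppose $A\subseteq V$ lies in the neighborhoods of exactly $r\ge1$ units, and every other unit has fewer than $s$ neighbors in $A$. If $|A|\ge(2^r+1)s$, then the origin is a trap for*

$$\hat p=2^{-n}(1+\varepsilon\chi_A),\qquad0<\varepsilon<1.$$

*Proof.* Take $\theta$ near the origin. Color each $i\in A$ by the signs of its weights into the $r$ units, counting zero as positive. There are at most $2^r$ colors. Two applications of the pigeonhole principle give disjoint $s$-sets $S,S'\subseteq A$, each monochromatic. At least one element of $A$ lies in neither.

Only the $r$ units contribute to $F_S$. For each of them $\prod_{i\in S}w_{ji}\ge0$, because $s$ is even. Moreover $L^{(s)}(0)\ne0$, as the integral preceding (14) shows. Near the origin, the averages in (2) therefore share one sign and are bounded away from zero. There is no cancellation, and for each of these units

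$$\prod_{i\in S}|w_{ji}|\le C|F_S|.$$

The same holds for $S'$. Applying (2) to $A$ now gives

$$|F_A|\le C'\|w\|_\infty\,|F_S|\,|F_{S'}|\le C'\|w\|_\infty\|F\|^2.$$

The constants are uniform over the finitely many choices of $S,S'$. In a sufficiently small neighborhood, the divergence in (3) dominates $\varepsilon F_A$. Thus the origin is a local maximum.

To improve on it, choose one of the $r$ units. Give it weights $-1$ on $A$ and zero elsewhere, and let its bias $c$ tend to infinity. Up to affine terms, it contributes

$$e^{-2c}\exp\Big(2\sum_{i\in A}x_i\Big)+O(e^{-4c}).$$

With the singleton coefficients held at zero, (3) equals

$$\varepsilon e^{-2c}(\sinh2)^{|A|}+O(e^{-4c}).$$

This is positive for large finite $c$. $\square$

**Theorem 6.3.** *There is an absolute constant $D$ such that every architecture containing a hidden unit of degree at least $D$ has a trap for some strictly positive data law.*

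*Proof.* Choose an integer $r_0\ge2$ with $c_0r_0>C_0$. Proposition 6.1 proves the theorem if some $k$-set lies in at least $r_0$ neighborhoods, counted with multiplicity. Assume that none does, and put

$$s=k+2,\qquad a=(2^{r_0}+1)s,\qquad\delta=\frac1{2r_0\binom a{k+1}},\qquad D=a\,\delta^{-r_0}.$$

Start with a neighborhood $W_1$ of size at least $D$. If some $N_j$ does not contain $W_i$ but contains at least $\delta|W_i|$ of its elements, put $W_{i+1}=W_i\cap N_j$. The set $W_i$ lies in at least $i$ neighborhoods, and $|W_i|\ge a$ for $i\le r_0$. By our assumption, the process stops before reaching $W_{r_0}$. We obtain a set $W$ with $|W|\ge a$ such that each neighborhood either contains $W$ or meets it in fewer than $\delta|W|$ elements.

Call a $(k+1)$-subset of $W$ *bad* if it lies in a neighborhood that does not contain $W$. Draw $k+1$ distinct elements of $W$ uniformly in succession. Fewer than $r_0$ neighborhoods contain the first $k$. Each such neighborhood that does not contain $W$ contains the last element with probability at most

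$$\frac{\delta|W|-k}{|W|-k}\le\delta.$$

A uniform $a$-subset of $W$ therefore contains, in expectation, at most $r_0\delta\binom a{k+1}=1/2$ bad sets. Choose an $a$-subset $A$ containing none.

At least one and fewer than $r_0$ neighborhoods contain $A$. Every other neighborhood meets it in at most $k<s$ elements. Proposition 6.2 applies. $\square$

**Corollary 6.4.** *If $n\ge D$, no trap-free architecture can approximate all probability laws on $\{\pm1\}^n$.*

*Proof.* By Theorem 6.3, no hidden unit is adjacent to all of $V$. Hence $\mathbb E[\chi_V\log p_\theta]=0$ for every $\theta$. This equation passes to strictly positive limits, and it fails for $2^{-n}(1+\chi_V/2)$. $\square$

## 7 Consequences and limitations

Theorem 5.1 describes an obstruction that Theorem 6.3 cannot do without. Consider the architecture with one hidden unit on every set of size at least two, which Younes [13] used for universal approximation. Suppose $J_2,\dots,J_n$ had no local extrema. Each would then be an open map. Adjusting the units in decreasing order of degree would make $\theta\mapsto F$ open as well, and concavity in $F$ would make the architecture trap-free. This is the natural extension of the degree-two theorem of [6] to higher interactions, and it fails for large $n$.

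Traps also occur for data that the machine fits exactly. Suppose the number $r$ in Proposition 6.1 is a positive multiple of $2^{k-1}$. Then $p_{\theta_0}=2^{-n}(1-\chi_B\tanh t)$, and (15) with $\varepsilon=\tanh t$ is the uniform law. The sample containing each state once thus has a trap that loses $\log\cosh(rJ^*)$ relative to the global maximum.

The results have the following limits.

- They concern finite parameters and data chosen for the architecture. They make no assertion about typical data or the basins of a training algorithm.
- Theorem 3.1 and Proposition 6.2 provide finite samples. For general $r$, the law (15) may be irrational, so Theorem 6.3 is asserted for real data laws.
- The constants $k$ and $D$ come from successive limits and have not been estimated. Corollary 3.2 shows that the least valid $D$ is at least four. Architectures with maximum degree between four and $D-1$ are not classified here.

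All arguments are analytic or combinatorial, and none relies on a computer calculation.
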